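# Predicting {0, 1}-Functions on Points Presented in One of Few Orders

Claude

*Autonomous unpublished manuscript*

We study the prediction of a function from a class of VC dimension $d$ on $t$ points. An adversary fixes the points and the target, and the order of presentation is then drawn from a list of $K$ permutations. One list must serve for all classes, the strategy is told which permutation was drawn, and computation is unrestricted. With all $t!$ permutations, the 1-inclusion graph strategy of Haussler, Littlestone, and Warmuth makes $O(d\log t)$ mistakes in expectation. We ask how far the list can be shortened. For fixed $d$ and $K\le t$, we show that the best lists give $t^{1+o(1)}/K$ expected mistakes in the worst case. The bound $O(d\log t)$ itself is attained with at most $t^c(d\log t)^{cd^2}$ permutations, where $c$ is an absolute constant. Neither exponent of $t$ depends on $d$. Lists chosen at random behave very differently. For fixed $d\ge2$ and $\gamma>0$, a random list of at most $t^{d-1/d-\gamma}$ permutations admits, with probability at least $0.99$, a class on which every strategy makes $\Omega(t^{\gamma/(d+1)})$ mistakes. The exponent $d-1/d$ is within $1/d$ of the best possible.

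## 1. INTRODUCTION

Let $F$ be a class of $\{0,1\}$-valued functions of VC dimension $d$, and let an adversary select $f\in F$ and points $x_1,\dots,x_t$. The points are shown one at a time. In each *trial* a prediction strategy guesses the value of $f$ on the current point and is then given the true value. If the adversary also selects the order, every strategy can be forced to make $t/2$ expected mistakes, even for $d=1$ (see [L88]). If the order is uniformly random, the 1-inclusion graph strategy makes at most $d(1+\ln t)$ [HLW94, Theorem 2.3 and Corollary 2.2].

Haussler, Littlestone, and Warmuth obtain their bounds by averaging over permutations, and their Lemma 2.1 allows the average to be taken over any subset of the permutations. This invites the question of how small the subset can be. For the last trial alone, the $t$ cyclic shifts suffice. We consider the total number of mistakes, for which every initial segment of the order matters.

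A list $\Gamma$ of $K$ permutations is fixed first. The adversary then selects the class, the points, and the target. Finally, an entry of $\Gamma$ is drawn uniformly and announced to the strategy, which knows the class but does not see the points in advance. One may think of a learner that shuffles an unseen data set using $\log_2K$ coin tosses.

### Summary of Results

Our main result determines the exponent in the trade-off between permutations and mistakes. Every list of $K\ge d$ permutations admits a class that forces $dt/(2K)$ mistakes (Theorem 3.1). Conversely, for fixed $d$ and $\varepsilon>0$, we construct lists for which
$$(\log t)^{C(d,\varepsilon)}\left(1+t^{1+\varepsilon}/K\right)$$
mistakes suffice (Theorem 2.1). For fixed $d$ and $K\le t$ the optimum is therefore $t^{1+o(1)}/K$. In particular, $(1+o(1))\log_2t$ coin tosses are necessary and sufficient for $t^{o(1)}$ mistakes, and the leading constant is 1 in every fixed dimension.

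The usual way to find a short list is to choose its entries at random. Section 4 shows that this method cannot give the result. For fixed $d\ge2$, the length at which a random list begins to guarantee $O(d\log t)$ mistakes lies between $t^{d-1/d-o(1)}$ and $(t+1)^d$ (Theorems 4.1 and 4.2). The lower bound applies to all prediction strategies. Thus, for a polylogarithmic mistake bound, random lists need about $d$ times as many coin tosses as the best lists.

In Section 5 we recover the bound of [HLW94] to within an absolute constant factor, using at most $t^c(d\log t)^{cd^2}$ permutations (Theorem 5.1). No list, of any length, improves on this mistake bound by more than a constant factor once $t$ is large compared with $d$.

Our lists are shown to exist by probabilistic arguments, and we make no claim of computational efficiency.

### Overview of Methods

For the lower bounds we attach a secret bit to each early trial of each permutation. The bit is written into the points that this permutation presents later, and it is added modulo 2 to the label of the current point. That label is then unpredictable. The resulting class has VC dimension at most $d$ unless the initial segments of the permutations contain a certain simplex. Short random lists contain few such simplices.

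For the main upper bound we write the indices in base $w$ and apply one permutation of the $w$ digits in every position. The points then arrive in nested blocks. We arrange that the behavior of the strategy within a block is determined by a small table. Counting tables limits the total damage that an adversary can do to the list.

### Relation to Other Work

The closest earlier results concern backwards analysis. Knudsen and Thorup [KT18] show that preserving it within a constant factor, for arbitrary cost functions, requires $2^{\Omega(t)}$ permutations. Mulmuley [M96] shows that limited independence, of an order that depends on the problem, suffices for incremental constructions in geometry. Broder *et al.* [BCFM00] obtain approximately min-wise independent lists of polynomial length by random choice. Kesselheim, Kleinberg, and Niazadeh [KKN15] study the entropy of the arrival order in secretary problems. Here the list must work for every class of a given VC dimension, but we are free to design the strategy.

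Several of our tools are borrowed. The placement of secret bits in Lemma 3.1 resembles the secret sharing scheme of [ISN87]. Lemma 2.2 combines the minimax construction of majorities in [MY16], applied to groups of points as in [MHS19], with the binomial bagging argument of Hanneke and Shaeiri [HS26]. Exposing a permutation backwards to obtain tail bounds for prediction appears in [WHGS22, ACSZ23]. The counting of classes in Theorem 4.1 follows [AMY16]. Section 5 uses the majority-of-three analysis of [AHLZ24] and the idea of reusing a seed, familiar from [N92].

*General Notation.* Throughout, $d\ge1$ and $t\ge4$. We write $[n]=\{1,\dots,n\}$ and $\sigma[i]=\{\sigma(1),\dots,\sigma(i)\}$. The function $\log$ has base 2. The letter $c$ denotes a sufficiently large absolute constant, not always the same one. Constants hidden in $O(\cdot)$ are absolute.

A *range space* is a family $\mathcal R$ of subsets of a finite set $V$ that has VC dimension at most $d$. Restrictions and inverse images of range spaces are range spaces. We use four standard facts, valid for every distribution $\mu$ on $V$.

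* **(F1)** $|\mathcal R|\le(|V|+1)^d$ [S72].
* **(F2)** For $0<\varepsilon\le1$, a subfamily whose distinct members satisfy $\mu(R\triangle R')\ge\varepsilon$ has at most $(c/\varepsilon)^d$ members [H95].
* **(F3)** If $\mu_m$ is the empirical distribution of $m$ independent draws from $\mu$, then $E\max_R|\mu_m(R)-\mu(R)|\le c\sqrt{d/m}$ (see [LLS01]).
* **(F4)** Let $0<\varepsilon\le1/2$ and make $\lceil c(d/\varepsilon)\log(2/\varepsilon)\rceil$ independent draws from $\mu$. The largest measure of a range containing none of them has expectation at most $\varepsilon$ (see [BEHW89] and the proof of Theorem 4.1 in [HLW94]).

A maximum over no ranges is taken to be zero.

## 2. DEFINITIONS AND MAIN RESULT FOR SHORT LISTS

DEFINITION. A *list* is a sequence $\Gamma=(\sigma_1,\dots,\sigma_K)$ of permutations of $[t]$, with repetitions allowed. An *instance* of a class $F$ consists of a target $f\in F$ and points $x_1,\dots,x_t$. A number $a\in[K]$ is drawn uniformly and given to the strategy, and trial $i$ presents $x_{\sigma_a(i)}$. Let
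$$\mathbf M_d(\Gamma)=\sup_F\ \inf_Q\ \sup_{f,x_1,\dots,x_t}E(\text{number of mistakes of }Q),$$
where $F$ ranges over classes of VC dimension at most $d$ and $Q$ over possibly randomized strategies. Let $\mathbf M_d(t,K)$ be the minimum of $\mathbf M_d(\Gamma)$ over lists with at most $K$ entries.

A hypothesis $h$ *errs at* $j$ if $h(x_j)\ne f(x_j)$. For a fixed instance, the error sets of the members of $F$ form a range space on $[t]$. For $S\subseteq[t]$, let $g_S$ be a member of $F$ consistent with the examples indexed by $S$, chosen by a fixed rule from those examples. Its error set is a range disjoint from $S$.

### Exposing a Permutation Backwards

LEMMA 2.1. *Let $q\ge1$. Suppose that each $Y\subseteq[n]$ is assigned a set $D(Y)\subseteq Y$ of size at most $q$. For a permutation $\pi$ of $[n]$, let $b(\pi)$ be the number of $i$ with $\pi(i)\in D(\pi[i])$. If $\pi$ is uniformly random, then $E\,2^{b(\pi)}\le(n+1)^q$.*

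*Proof.* Given $\pi(i+1),\dots,\pi(n)$, the set $\pi[i]$ and the contributions of all later positions are fixed, and $\pi(i)$ is uniform in $\pi[i]$. Position $i$ therefore contributes with conditional probability at most $q/i$. Hence
$$E\,2^{b(\pi)}\le\prod_{i=1}^n(1+q/i)\le\prod_{i=1}^n(1+1/i)^q=(n+1)^q.\qquad∎$$

### Predicting a Whole Block

LEMMA 2.2. *There are positive integers $k=O(d)$, depending only on $d$, and $q=O(d\log^2t)$ with the following property. Let $2\le w\le t$, and let $B_1,\dots,B_w$ be disjoint, possibly empty subsets of $[t]$ of total size $n$. For each $Y\subseteq[w]$, a hypothesis $H_Y$ can be computed from the examples in $\bigcup_{y\in Y}B_y$ so that the sets*
$$D(Y)=\{y\in Y: H_{Y\setminus\{y\}}\text{ errs somewhere in }B_y\}$$
*satisfy the following.*

(i) *$|D(Y)|\le q$ for every $Y$.*

(ii) *As the class and the instance vary, at most $2^{2nw^k}$ different maps $Y\mapsto D(Y)$ occur.*

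*Proof.* Let $k$ be the number of draws in (F4) for $\varepsilon=1/3$, and let $r$ be the least odd integer exceeding $18\ln t$. For $J\in[w]^k$, let $g^J$ be the consistent function $g_S$, where $S$ is the union of the blocks named in $J$.

Consider $A\subseteq[w]$ whose blocks are not all empty, and let $\mu$ be any distribution on their union. By (F4), some $k$ indices in this union meet every range of measure greater than $1/3$. If $J\in A^k$ names their blocks, then $g^J$ has error at most $1/3$ under $\mu$. By the minimax theorem, there is a distribution on $A^k$ under which $g^J$ errs at each index of the union with probability at most $1/3$.

By Hoeffding's inequality, the majority of $r$ independent such functions errs at a given index with probability at most $e^{-r/18}<1/t$. So some $r$-tuple of members of $A^k$ has a majority that is correct on all blocks of $A$. Let $h_A$ be the majority given by the lexicographically first such tuple. If the blocks of $A$ are all empty, let $h_A=0$.

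All the $h_A$ belong to a set $\mathcal H$ of at most $w^{kr}+1$ functions. Define $H_Y$ as the majority of $h_A$ over all $A\subseteq Y$, with ties resolved to 0.

For (i), choose for each $y\in D(Y)$ a witness in $B_y$ at which $H_{Y\setminus\{y\}}$ errs. Let $\nu(h)$ count the witnesses at which $h$ errs, and let $A$ be a uniformly random subset of $Y$. With probability $1/2$ the set $A$ omits $y$. Given this, $h_A$ errs at the witness of $y$ with probability at least $1/2$. Thus $E\,\nu(h_A)\ge|D(Y)|/4$.

On the other hand, $h_A=h$ requires $A$ to omit $\nu(h)$ specified elements, and so has probability at most $2^{-\nu(h)}$. Jensen's inequality gives
$$2^{|D(Y)|/4}\le E\,2^{\nu(h_A)}\le|\mathcal H|.$$
We may therefore take $q=\lceil4\log(t^{kr}+1)\rceil$.

For (ii), the map $D$ is determined by the values of $f$ and of the $w^k$ functions $g^J$ on the $n$ indexed points. These form a table of at most $2nw^k$ bits. ∎

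### Lists That Permute Digits

THEOREM 2.1. *For every $d\ge1$ and $0<\varepsilon\le1$ there is a constant $C=C(d,\varepsilon)$ such that, for all $t\ge4$ and $K\ge1$,*
$$\mathbf M_d(t,K)\le(\log t)^C\left(1+\frac{t^{1+\varepsilon}}K\right).$$

*Proof.* It suffices to treat $K\le t^2$. Take $k$ and $q$ from Lemma 2.2, and put $L=\lceil k/\varepsilon\rceil$ and $w=\lceil t^{1/L}\rceil$. Assign distinct strings in $[w]^L$ to the $t$ indices. The strings of length at most $L$ are the nodes of a tree. The *block* of a node $u$ consists of the indices whose strings begin with $u$, and $n_u$ denotes its size.

A permutation $\pi$ of $[w]$ determines a permutation of $[t]$: traverse the tree depth first, visiting the children of every node in the order $\pi$. Our list will come from $K$ permutations $\pi_1,\dots,\pi_K$.

*The strategy.* Apply Lemma 2.2 at each internal node to the blocks of its children. While one child is being traversed, the node offers the hypothesis $H_Y$, where $Y$ is the set of its completed children. Predict with the highest ancestor of the current index whose offered hypothesis has not yet erred within its current child. The lowest ancestor always qualifies, since its current child contains only the present index.

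Call a node *bad* if the hypothesis offered by its parent errs somewhere in its block. Charge each mistake to the current child of the ancestor that was used. No node is charged twice, because that ancestor is disqualified for the rest of the child. A charged node is bad. So are all its ancestors other than the root, because the higher hypotheses have already erred.

Let $b_u(\pi)$ be the number of bad children of $u$, and put
$$\beta=\lceil q\log(w+1)+\log K\rceil=O(d\log^3t),\qquad z_u(\pi)=\max(0,b_u(\pi)-\beta).$$
Designate $z_u(\pi)$ of the bad children of $u$ as *extra* and the others as *ordinary*. Every charged node can be reached from the root or from an extra node by descending through zero or more ordinary nodes. At most $1+\beta+\dots+\beta^L\le2\beta^L$ nodes can be reached from one starting point. The number of mistakes is therefore at most
$$2\beta^L\Big(1+\sum_uz_u(\pi)\Big).\tag{1}$$
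Only internal nodes with nonempty blocks contribute to the sum. There are at most $Lt$ of them, and their block sizes sum to $Lt$.

*The list.* Fix such a node $u$ and one of its possible maps $D$. For uniformly random $\pi$, Lemma 2.1 gives
$$E\,2^{z_u(\pi)}\le1+2^{-\beta}(w+1)^q\le1+1/K.$$
Choose $\pi_1,\dots,\pi_K$ independently and uniformly. Then $E\,2^{\sum_az_u(\pi_a)}<3$. Apply Markov's inequality and take a union bound over the nodes and their maps, using Lemma 2.2(ii). With positive probability,
$$\sum_{a=1}^Kz_u(\pi_a)\le2n_uw^k+\log(3Lt)$$
holds simultaneously for all these nodes, all classes, and all instances. Fix permutations with this property. Averaging (1) over the list gives
$$\mathbf M_d(\Gamma)\le2\beta^L\left(1+\frac{Lt\,(2w^k+\log(3Lt))}{K}\right).$$
The theorem follows because $w^k\le2^kt^\varepsilon$, and $k$ and $L$ depend only on $d$ and $\varepsilon$. ∎

## 3. LOWER BOUNDS

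We next give a combinatorial condition under which many entries of a list can be defeated by a single class.

DEFINITION. Let $\Gamma=(\sigma_1,\dots,\sigma_K)$, $I\subseteq[K]$, and $0\le n\le t$. A *$d$-simplex in $(I,n)$* is a set of pairs $(j_0,a_0),\dots,(j_d,a_d)$, with the $j_l\in[t]$ distinct and the $a_l\in I$ distinct, such that $j_l\in\sigma_{a_m}[n]$ whenever $l\ne m$.

LEMMA 3.1. *If there is no $d$-simplex in $(I,n)$, then $\mathbf M_d(\Gamma)\ge n|I|/(2K)$. The bound is witnessed by a class on a finite domain.*

*Proof.* A *secret* is an array of bits $s=(s_{a,i})$, indexed by $a\in I$ and $i\in[n]$. For $j\in[t]$, define a subarray and a bit by
$$v_j(s)=\big(s_{a,i}: j\notin\sigma_a[i]\big),\qquad y_j(s)=\bigoplus_{(a,i):\,\sigma_a(i)=j}s_{a,i}.$$
The domain consists of the pairs $(j,v)$, where $v$ is a possible value of $v_j$. Let
$$f_s(j,v)=1\quad\text{if and only if}\quad v=v_j(s)\text{ and }y_j(s)=1,$$
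and let $F$ be the class of all the $f_s$.

We first show that $F$ has VC dimension at most $d$. Suppose that it shatters $d+1$ points. Some $f_s$ is 1 on all of them. They are therefore the points $(j_l,v_{j_l}(s))$ for a set $J=\{j_0,\dots,j_d\}$ of distinct indices.

Fix $m$, and let $f_{s'}$ be 0 on the point with index $j_m$ and 1 on the others. Let $Z$ be the set of positions at which $s$ and $s'$ differ. For $l\ne m$ we have $v_{j_l}(s')=v_{j_l}(s)$. Hence
$$J\setminus\{j_m\}\subseteq\sigma_a[i]\qquad\text{for every }(a,i)\in Z.$$
There are two cases.

*Case 1.* $v_{j_m}(s')\ne v_{j_m}(s)$. Then some $(a,i)\in Z$ has $j_m\notin\sigma_a[i]$, and $\sigma_a[i]\cap J=J\setminus\{j_m\}$.

*Case 2.* $v_{j_m}(s')=v_{j_m}(s)$. Then $y_{j_m}(s')\ne y_{j_m}(s)$. So some $(a,i)\in Z$ has $\sigma_a(i)=j_m$, and $\sigma_a[i-1]\cap J=J\setminus\{j_m\}$.

In either case there is $a_m\in I$ such that an initial segment of $\sigma_{a_m}$, of length at most $n$, meets $J$ exactly in $J\setminus\{j_m\}$. Initial segments of one permutation are nested, whereas the sets $J\setminus\{j_m\}$ are pairwise incomparable. Thus $a_0,\dots,a_d$ are distinct. We have found a $d$-simplex, contrary to the hypothesis.

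Now choose $s$ uniformly, and take the target $f_s$ and the points $x_j=(j,v_j(s))$. The label of $x_j$ is $y_j(s)$. Consider trial $i\le n$ under an entry $a\in I$. Flipping $s_{a,i}$ leaves the first $i$ points and the first $i-1$ labels unchanged, and reverses the $i$th label. Every strategy therefore errs in this trial with probability $1/2$. Its expected number of mistakes, averaged over $s$ and $a$, is at least $n|I|/(2K)$, and some fixed $s$ gives at least this value. ∎

THEOREM 3.1. *For all $d\ge1$, $t\ge4$, and $K\ge1$,*
$$\mathbf M_d(t,K)\ge\max\left\{\frac{t\min(d,K)}{2K},\ \frac d2\Big(\ln\frac td-1\Big)\right\}.$$

*Proof.* Consider a list of $K'\le K$ entries. Apply Lemma 3.1 with $n=t$ and any $I$ of size $\min(d,K')$. There is no $d$-simplex, since one would require $d+1$ entries. The resulting bound is nonincreasing in $K'$, which gives the first term.

Theorem 3.2 and the proof of Corollary 3.1 in [HLW94] give a class of VC dimension $d$, a distribution on its domain, and a distribution on targets for which every strategy makes at least $(d/2)(\ln(t/d)-1)$ expected mistakes on $t$ independent points. Independent points from one distribution have the same joint law after any fixed permutation. This gives the second term. ∎

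COROLLARY 3.1. *For each fixed $d$, $\mathbf M_d(t,K)=t^{1+o(1)}/K$ as $t\to\infty$, uniformly for $1\le K\le t$.*

*Proof.* Theorem 3.1 gives the lower bound $t/(2K)$. For each fixed $\varepsilon$, Theorem 2.1 gives the upper bound $t^{1+2\varepsilon}/K$ when $t$ is large. ∎

## 4. LISTS CHOSEN AT RANDOM

By a *random list* we mean $K$ independent, uniformly distributed permutations of $[t]$. As before, the class may depend on the list. We first show that a sufficiently long random list works with the 1-inclusion graph strategy.

THEOREM 4.1. *If $d\ge2$ and $K\ge(t+1)^d$, then a random list satisfies $\mathbf M_d(\Gamma)=O(d\log t)$ with probability at least $1-1/t$.*

*Proof.* For $Y\subseteq[t]$, let $V_Y=\{(g(x_j))_{j\in Y}:g\in F\}$. Join two vectors when they differ in exactly one coordinate. By [HLW94, Theorem 2.2], the edges can be directed so that every outdegree is at most $d$. Fix such an orientation for each possible pair $(Y,V_Y)$.

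In trial $i$ the strategy knows $Y=\sigma[i]$ and $V_Y$. If only one vector agrees with the known labels, it predicts from that vector. If two agree, it predicts from the head of their edge. A mistake occurs exactly when $\sigma(i)$ is the coordinate of an edge leaving the target's vector. By Lemma 2.1, the number $b(\sigma)$ of mistakes satisfies $E\,2^{b(\sigma)}\le(t+1)^d$.

The function $b$ is determined by $V_{[t]}$ and the target's vector. To count the possibilities, list the vectors starting with the target's, always choosing next a vector farthest in Hamming distance from those already listed. Let $r_i$ be the distance from the $i$th vector to its nearest predecessor. The first $i$ vectors are pairwise at distance at least $r_i$, so (F2) gives $r_i\le ct\,i^{-1/d}$. By (F1) and $d\ge2$,
$$\sum_{i\ge2}r_i\le2ct\,(t+1)^{d-1}.$$
Describe each vector after the first by naming its nearest predecessor and the $r_i$ coordinates to be changed. This shows that the number $N$ of possible functions $b$ satisfies $\log N=O(d(t+1)^d\log t)$.

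By Markov's inequality and a union bound, with probability at least $1-1/t$ all these functions satisfy
$$\sum_{a=1}^Kb(\sigma_a)\le Kd\log(t+1)+\log(tN).$$
Divide by $K$. ∎

Although $t^{1+\varepsilon}$ well chosen permutations give a polylogarithmic mistake bound, the exponent $d$ in Theorem 4.1 can hardly be lowered.

THEOREM 4.2. *Let $d\ge2$. With probability at least $0.99$, a random list of $K$ permutations satisfies*
$$\mathbf M_d(\Gamma)\ge\frac14\left\lfloor\frac{t^{1-1/d}}{2K^{1/(d+1)}}\right\rfloor.$$
*In particular, if $K\le t^{d-1/d-\gamma}$ with $\gamma>0$, then with this probability $\mathbf M_d(\Gamma)\ge\frac14\lfloor\frac12t^{\gamma/(d+1)}\rfloor$.*

*Proof.* Let $n=\lfloor\frac12t^{1-1/d}K^{-1/(d+1)}\rfloor$. A given set of $d$ indices lies in the first $n$ positions of a random permutation with probability at most $(n/t)^d$. A $d$-simplex requires $d+1$ such events, in independent permutations. The expected number of $d$-simplices in $([K],n)$ is therefore at most
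$$\frac{(tK)^{d+1}}{(d+1)!}\left(\frac nt\right)^{d(d+1)}\le\frac{K}{2^{d(d+1)}(d+1)!}\le\frac K{384}.$$
With probability at least $1-1/192$ there are at most $K/2$ of them. Delete one entry of the list from each simplex. The remaining entries form a set $I$ of size at least $K/2$ with no $d$-simplex in $(I,n)$. Lemma 3.1 gives $\mathbf M_d(\Gamma)\ge n/4$.

The last assertion follows from $(d-1/d)/(d+1)=1-1/d$. ∎

## 5. A SHORT LIST WITH AN ESSENTIALLY OPTIMAL MISTAKE BOUND

We now remove the extra logarithmic factors from Theorem 2.1, at the price of a larger absolute exponent of $t$.

A random object *uses $\ell$ bits* if it is a function of a uniformly random *seed* in $\{0,1\}^\ell$. None of the random sets constructed below depends on the class or the instance.

We repeatedly use the following consequence of Hoeffding's inequality, which we call *thinning*. Suppose that $G\ge2$ functions of a random object take values in $[0,1]$, and let $0<\eta\le1/2$. Then the object can be replaced by one using $O(1)+\log(\eta^{-2}\ln G)$ bits, without raising any of the $G$ expectations by more than $\eta$. Indeed, take $n\ge\eta^{-2}\ln G$ independent copies, with $n$ a power of two. The uniform distribution on these copies fails with probability at most $Ge^{-2n\eta^2}<1$.

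### Nets That Use Few Bits

LEMMA 5.1. *Let $B\ge2$ be a power of two and let $0<\delta\le1/2$. There is a random set $T\subseteq[B]$ of size $O((d/\delta)\log(2/\delta))$, using $O(\log B+d^2\log(2d/\delta))$ bits, such that every range space on $[B]$ satisfies*
$$E\max\{|R|:R\cap T=\emptyset\}\le\delta B.$$

*Proof.* Let $w$ be the least power of two with $w^d\ge B$. Then $w^d\le2^dB$, and $\mathbf Z_w^d$ can be mapped onto $[B]$ with fibers of equal size. It thus suffices to construct $T$ in $\mathbf Z_w^d$ so that the largest range missing it has expected uniform measure at most $\delta$. Put $\eta=\delta/(30d)$.

*Step 1: one coordinate.* Call a family $\Phi$ of functions on $\mathbf Z_w$ *admissible* if it consists of the functions $a\mapsto\mu_a(R)$, $R\in\mathcal R$, for some range space $\mathcal R$ and some distributions $\mu_a$. For $\bar a=(a_1,\dots,a_m)$, let
$$\Delta_\Phi(\bar a)=\max_{\phi\in\Phi}\Big|\frac1m\sum_i\phi(a_i)-\frac1w\sum_a\phi(a)\Big|.$$
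Take $m=\lceil cd/\eta^2\rceil$ and let the $a_i$ be independent and uniform. Drawing one point from each $\mu_{a_i}$ gives independent points from $\mu=w^{-1}\sum_a\mu_a$. Hence (F3) and Jensen's inequality give $E\Delta_\Phi\le\eta$.

Choose a maximal subfamily of $\mathcal R$ that is $\eta/w$-separated under $\mu$. Round the corresponding functions down to multiples of $\eta$, and call the resulting family $\Phi'$. Since $\mu_a\le w\mu$, each member of either family is uniformly within $2\eta$ of a member of the other. Thus $|\Delta_\Phi-\Delta_{\Phi'}|\le4\eta$.

By (F2), $\Phi'$ has at most $(cw/\eta)^d$ members, each of which is one of at most $(2/\eta)^w$ functions. The logarithm of the number of possible $\Phi'$ is therefore at most $(cw/\eta)^{d+1}$. Thin $\bar a$ with respect to all the functions $\Delta_{\Phi'}$, with tolerance $\eta$. It now uses $O(d\log(w/\eta))=O(\log B+d\log(2d/\delta))$ bits, and
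$$E\Delta_\Phi(\bar a)\le10\eta\qquad\text{for every admissible }\Phi.\tag{2}$$

*Step 2: a grid.* Draw uniform shifts $\xi_1,\dots,\xi_d\in\mathbf Z_w$, independently of one another and of $\bar a$. Form the grid of points
$$(a_{i_1}+\xi_1,\dots,a_{i_d}+\xi_d),\qquad(i_1,\dots,i_d)\in[m]^d.$$
Let $\lambda_l$ be the distribution whose first $l$ coordinates are those of a random grid point and whose other coordinates are independent and uniform. Thus $\lambda_0$ is uniform and $\lambda_d$ is the grid distribution.

Fix $l\in[d]$. For a prefix $u\in\mathbf Z_w^{l-1}$ and a shift $\xi$, let $\Phi_{u,\xi}$ be the admissible family in which $\mu_a$ is uniform on the points beginning with $(u,a+\xi)$. Then $\max_R|\lambda_l(R)-\lambda_{l-1}(R)|$ is at most the average of $\Delta_{\Phi_{u,\xi_l}}(\bar a)$ over the $m^{l-1}$ grid prefixes $u$. For each fixed $(i_1,\dots,i_{l-1})$, the shifts make the pair $(u,\xi_l)$ independent of $\bar a$, so (2) applies. Summing over $l$ gives
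$$E\max_R|\lambda_d(R)-\lambda_0(R)|\le10d\eta=\delta/3.\tag{3}$$

*Step 3: a subset of the grid.* Independently of the grid, draw a sample from its index set $[m]^d$ as in (F4), with $\varepsilon=\delta/3$. By (F1), there are at most $2^{(m^d+1)^{d+1}}$ range spaces on this set. For each of them, consider the largest uniform measure of a range that the sample misses. Thin the sample with respect to these functions, with tolerance $\delta/3$. It then uses $O(d^2\log(2d/\delta))$ bits.

Let $T$ consist of the corresponding grid points. Given the grid, the largest $\lambda_d$-measure of a range missing $T$ has expectation at most $2\delta/3$. Adding (3) completes the proof. ∎

The next lemma concentrates the accuracy on an unknown but fixed set $U$.

LEMMA 5.2. *Let $N\ge4$ be a power of two, and let $z,\rho\ge1$. There is a random set $S\subseteq[N]$ of size $O((dN/z)\log(2\rho))$, using $O(\log N+d^2\log(2d\rho))$ bits, such that*
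$$E\max\{|R\cap U|:R\cap S=\emptyset\}\le z$$
*for every range space on $[N]$ and every $U\subseteq[N]$ with $|U|\le\rho z$.*

*Proof.* If $z>N$, take $S=\emptyset$. Otherwise, let $B$ be the smaller of $N$ and the least power of two that is at least $2\rho^2z$. Identify $[N]$ with the field of $N$ elements. Let $\psi(j)$ consist of the first $\log B$ bits of $\alpha j$, where $\alpha$ is a uniformly random nonzero element.

Every fiber of $\psi$ has size $N/B$. Two distinct indices collide with probability at most $1/B$, and never if $B=N$. Let $U'$ consist of the members of $U$ that collide with no other member. Then $E|U\setminus U'|\le z/2$.

Independently draw $T$ from Lemma 5.1 with $\delta=z/(2B)$, and let $S=\psi^{-1}(T)$. Since $1/(8\rho^2)\le\delta\le1/2$, the size and the number of bits are as stated.

The map $\psi$ is injective on $U'$, so the sets $\psi(R\cap U')$ form a range space on $[B]$. If $R$ misses $S$, then $\psi(R\cap U')$ misses $T$. The largest such $|R\cap U'|$ therefore has expectation at most $\delta B=z/2$. ∎

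### From Nets to Hypotheses

LEMMA 5.3. *Let the number of points be a power of two $N\ge4$, and let $z\in[N]$. There is a random set $A\subseteq[N]$, using $\ell=O(\log N+d^2\log(d\log N))$ bits, with the following properties.*

(i) *Each index lies in $A$ with probability $O(d/z)$.*

(ii) *For every class of VC dimension at most $d$, a hypothesis can be computed from the seed and the examples in $A$ that, on every instance, errs at $O(z)$ indices in expectation.*

*Proof.* Let $r$ be the least odd integer that is at least $8\ln N$. For $0\le k\le\lceil\log r\rceil$, take the set of Lemma 5.2 with parameters $(2^kz,4^k)$. Generate all these sets from one seed, and let $S$ be their union. Its size is $O(dN/z)$, since $\sum_k(k+1)2^{-k}$ converges.

Let $S'$ be the set of Lemma 5.2 with parameters $(rz,4)$, and suppose that it uses $\ell'$ bits. Consider a collection containing at most a quarter of its seeds. The majority of $r$ independent seeds lie in this collection with probability at most $e^{-r/8}\le1/N$. There are at most $2^{2^{\ell'}}$ collections. Thinning with tolerance $1/N$ therefore gives an $r$-tuple of seeds, using $\ell'+O(\log N)$ bits, for which this probability is always at most $2/N$.

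Draw the tuple independently of $S$, and let $S'_1,\dots,S'_r$ be the resulting sets. Their total size is $O(dN/z)$. Let $H$ be the majority of the $r$ functions $g_{S\cup S'_i}$, and let $p_j$ be the probability that $H$ errs at $j$. We bound the $p_j$ in two ways.

First fix $S$. Call $j$ *heavy* if $g_{S\cup S'}$ errs at $j$ for more than a quarter of the seeds of $S'$. There are fewer than $4rz$ heavy indices. Otherwise, a set $U$ of exactly $4rz$ of them would contain more than $rz$ errors in expectation, contrary to Lemma 5.2. At every other index, $H$ errs with probability at most $2/N$. Averaging over $S$ gives
$$\sum_jp_j\le4rz+2\le5rz.\tag{4}$$

Second, all the voters are correct on $S$, and each error of $H$ is shared by more than half of them. The number of errors of $H$ in any set $U$ is therefore at most $2\max\{|R\cap U|:R\cap S=\emptyset\}$. Apply Lemma 5.2 when $k\le\lceil\log r\rceil$ and (4) for larger $k$. For all $k\ge0$, we obtain
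$$\sum_{j\in U}p_j\le5\cdot2^kz\qquad\text{whenever }|U|\le8^kz.\tag{5}$$

Arrange the $p_j$ in decreasing order. By (5), those with ranks in $(8^kz,8^{k+1}z]$ are each at most $5\cdot4^{-k}$, and their sum is at most $10\cdot2^kz$. Hence
$$\sum_jp_j^2\le z+\sum_{k\ge0}50\cdot2^{-k}z=101z.$$

Take the majority of three independent copies of $H$. It errs at $j$ with probability at most $3p_j^2$, which proves (ii). Let $A$ be the union of all the sets used, so that $|A|=O(dN/z)$.

Finally, carry out the construction after an independent, uniformly random cyclic shift of the indices. Property (ii) holds for each shift. Each index now lies in $A$ with probability $E|A|/N=O(d/z)$. The construction uses a constant number of seeds, each of $O(\log N+d^2\log(d\log N))$ bits. ∎

THEOREM 5.1. *There is an absolute constant $c$ such that, for all $d\ge1$ and $t\ge4$, some list $\Gamma$ of at most $t^c(d\log t)^{cd^2}$ permutations satisfies $\mathbf M_d(\Gamma)\le cd\log t$.*

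*Proof.* Let $N=2^n$ be the least power of two that is at least $t$. Add $N-t$ dummy points on which all functions of the class vanish. They need not be presented.

For $0\le i\le n$, let $A_i$ and $H_i$ be the set and the hypothesis of Lemma 5.3 with $z_i=N/2^i$. Use one seed of $\ell$ bits for all even $i$ and an independent seed for all odd $i$. Put $A_{n+1}=[N]$.

The points are presented in phases $0,\dots,n+1$. Phase $i$ presents, in increasing order, the members of $A_i$ not yet seen. This defines a list of $2^{2\ell}$ permutations, which is within the stated length. The strategy predicts 0 in phase 0 and uses $H_i$ in phase $i+1$.

Phase 0 has expected length $O(d)$. For $i<n$, the hypothesis $H_i$ is independent of $A_{i+1}$. The expected number of mistakes in phase $i+1$ is therefore at most
$$\sum_j\Pr(H_i\text{ errs at }j)\,\Pr(j\in A_{i+1})=O(z_i)\cdot O(d/z_{i+1})=O(d).$$
The last phase contributes $O(z_n)=O(1)$. Summing over the phases gives $O(d\log t)$. ∎

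## 6. CONCLUSION AND OPEN PROBLEMS

We have examined how much of the symmetric group is needed for the cumulative mistake bound of [HLW94], when the strategy is told the order. In every fixed dimension, the best lists of $K\le t$ permutations give $t^{1+o(1)}/K$ mistakes. A list whose length is polynomial in $t$, with an exponent independent of the dimension, gives the optimal order $d\log t$. Random lists need an exponent of at least $d-1/d$ for the same guarantee.

Two gaps remain. We do not know whether $t^{1+o(1)}$ permutations suffice for $O(d\log t)$ mistakes. We also do not know where between $d-1/d$ and $d$ the exponent for random lists lies.

It would also be of interest to retain the leading constant 1 in $d\ln t$ with a list whose exponent is independent of $d$. Finally, one would like explicit versions of the lists in Theorems 2.1 and 5.1, and strategies that attain the same bounds without being told which entry was drawn.
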